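# Weak local compactness and the limits of barrier methods for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study barrier methods for equilibrium problems of Ky Fan type in a reflexive Banach space, under a strict coercivity condition that does not involve the barrier. If the feasible set is weakly locally compact, every barrier method has a bounded sequence of penalized solutions, and its weak limit points solve the problem. On any other feasible set that meets the boundary of the barrier's domain, we construct a uniquely solvable problem that satisfies the condition for an equivalent norm, but for which no barrier yields a bounded sequence of penalized solutions. On such sets, no rule fixed in advance for the barrier and regularization parameters works for all problems of the class.

*2020 Mathematics Subject Classification.* 90C33, 47J20, 90C51, 46B10.

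*Key words and phrases.* Equilibrium problems, barrier method, coercivity conditions, weak local compactness, counterexamples.

## 1. Introduction

Let $V$ and $W$ be closed convex sets in a real reflexive Banach space $E$. Put
$$D=V\cap W,\qquad D^0=V\cap\operatorname{int}W,\qquad \Gamma=\partial W,$$
and assume throughout that $D^0\ne\emptyset$. Given $\phi:V\times V\to\mathbb R$ vanishing on the diagonal, the equilibrium problem (EP) asks for $x^*\in D$ with
$$\phi(x^*,y)\ge0\quad\forall y\in D.\tag{1.1}$$

Optimization problems, variational inequalities and Nash games can all be written in this way [6]. Without monotonicity, existence of solutions usually rests on Ky Fan's inequality [10] and a coercivity condition; see [5, 13, 14]. A typical condition involves a coercive convex function $\mu$. It requires that each $x\in D$ outside some level set of $\mu$ admit $z\in D$ with
$$\mu(z)\le\mu(x)\quad\text{and}\quad\phi(x,z)<0.\tag{1.2}$$

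Konnov [12, 13] used conditions of this kind to justify exterior penalty methods; see also [3]. Bianchi, Konnov and Pini [4] did the same for a barrier $B$ and for the regularized barrier $B+\mu$. They showed that the penalized solutions are bounded and that their weak limit points solve (1.1). Their conditions, however, contain the barrier: the point $z$ must not increase $B$, or $B+\mu$. One may ask whether (1.2), which already makes the solution set nonempty and bounded, is enough for the method.

In this paper we show that the answer is decided by the geometry of $D$. Suppose that $\phi$ is weakly upper semicontinuous in its first variable and convex in its second, and that $D\cap\Gamma\neq\emptyset$.

- If $D$ is weakly locally compact, then (1.2) gives a bounded sequence of penalized solutions for every barrier and every choice of vanishing parameters (Theorem 3.1).
- Otherwise there is one problem satisfying (1.2), with $\mu$ the distance to its solution in an equivalent norm, for which no barrier gives such a sequence. This problem can also be made to defeat any prescribed concordance rule between barrier and regularization parameters (Theorem 4.1).

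For the usual barriers the original norm can be kept (Theorem 4.3). In $\ell^2$, a compact linear operator already produces arbitrarily fast divergence (Proposition 4.4). The same geometry shows that the theorems of [4] need a correction in infinite dimensions (Proposition 5.1).

The pathological central paths in [7, 11] are built for a particular barrier, and they remain bounded and accumulate at solutions. The role of weakly null asymptotic directions in stability questions is known from Adly, Ernst and Théra [1, 2]; see also Marinacci and Montrucchio [15]. We borrow this geometric notion. Instability, however, means that some small perturbation is harmful, whereas we need a problem for which every barrier is harmful.

## 2. Basic preliminaries

We write $\ell_t(\mu)=\{x:\mu(x)\le t\}$ and $a_+=\max\{a,0\}$. Weak semicontinuity and weak limit points are understood sequentially. We use the following standard facts [8].

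- A point in the weak closure of a bounded subset of $E$ is the weak limit of a sequence from that subset (Eberlein–Šmulian). In particular, bounded weakly sequentially closed sets are weakly compact.
- A normalized weakly null sequence has a basic subsequence (Bessaga–Pełczyński), whose coefficient functionals are uniformly bounded.

Our assumptions on $\phi$ are as follows.

**(B)** *$\phi(x,x)=0$, $\phi(\cdot,y)$ is weakly upper semicontinuous, and $\phi(x,\cdot)$ is convex, for all $x$ and $y$.*

**(S)** *There are a lower semicontinuous convex function $\mu:E\to\mathbb R$, coercive on $D$, and a number $r$ such that every $x\in D\setminus\ell_r(\mu)$ admits $z\in D$ satisfying (1.2).*

Here coercive means that $\mu(x)\to\infty$ as $\|x\|\to\infty$ in $D$.

A *barrier* is a lower semicontinuous convex function $B:\operatorname{int}W\to[0,\infty)$ that tends to $+\infty$ at every point of $\Gamma$. Its extension by $+\infty$ is weakly lower semicontinuous on $E$, so its level sets are weakly closed subsets of $\operatorname{int}W$.

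A *scheme* is a sequence $(P_l)$ of barriers with $P_l(y)\to0$ for every $y\in D^0$. The associated problem $EP_l$ is to find $x^l\in D^0$ with
$$\phi(x^l,y)+P_l(y)-P_l(x^l)\ge0\quad\forall y\in D^0.\tag{2.1}$$
A scheme is *classical* if $P_l=\tau_lB$ for a barrier $B$ and positive $\tau_l\to0$. Both methods of [4] are classical, since $B+\mu$ is a barrier when $\mu\ge0$. The two-parameter methods $P_l=\tau_lB+\varepsilon_l\mu$ with $\varepsilon_l\downarrow0$ are also schemes.

A scheme *succeeds* on $\phi$ if some bounded set contains a solution of $EP_l$ for all large $l$. It *fails* on $\phi$ if every bounded set contains a solution of $EP_l$ for only finitely many $l$. Failure thus means that the penalized solutions, when they exist, all escape to infinity.

The first lemma collects arguments from [4, Section 3].

**Lemma 2.1.** *Let $C\subseteq D$ be closed and convex, with $C\cap D^0\neq\emptyset$.*

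(i) *A convex function $C\to\mathbb R$ that is nonnegative on $C\cap D^0$ is nonnegative on $C$.*

(ii) *If $C$ is bounded, $\Phi$ satisfies (B) on $C$, and $P$ is a barrier, then some $x\in C\cap D^0$ satisfies $\Phi(x,y)+P(y)-P(x)\ge0$ for all $y\in C\cap D^0$.*

(iii) *Under (B), any weak limit of solutions of (2.1) along a sequence $l\to\infty$ solves (1.1).*

*Proof.* (i) For $y\in C$ and $y'\in C\cap D^0$, apply convexity at $(1-\theta)y+\theta y'\in D^0$ and let $\theta\downarrow0$.

(ii) The sets $\{x\in C:P(x)-\Phi(x,y)\le P(y)\}$, indexed by $y\in C\cap D^0$, are weakly compact subsets of $D^0$. Finitely many such $y$ lie in one set $C\cap\ell_t(P)$. Ky Fan's theorem [10] says that an EP satisfying (B) on a nonempty weakly compact convex set is solvable. Applied on $C\cap\ell_t(P)$, it gives the finite intersection property.

(iii) We have $\phi(x^l,y)\ge-P_l(y)$ for $y\in D^0$. Pass to the limit and use (i). □

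The set $D$ is *weakly locally compact* if each of its points has a weakly compact neighbourhood in the relative weak topology. The next characterization is essentially known; compare the finitely well-positioned sets of [15]. We include a proof for completeness.

**Lemma 2.2.** *The following are equivalent:*

(a) *$D$ is weakly locally compact;*

(b) *there are a seminorm $p(x)=\max_{i\le m}|\langle a_i,x\rangle|$, with $a_i\in E^*$, and a number $N$ such that $\|x\|\le p(x)+N$ on $D$;*

(c) *no sequence $u^k\in D$ satisfies $\|u^k\|\to\infty$ and $u^k/\|u^k\|\rightharpoonup0$.*

*Proof.* Assume (a) and fix $x^0\in D$. There are a seminorm $p_0$ of the stated form and $N_0>0$ such that $\|x-x^0\|\le N_0$ whenever $x\in D$ and $p_0(x-x^0)\le1$. By convexity, $\|x-x^0\|\le N_0(1+p_0(x-x^0))$ on $D$, which gives (b). Dividing the inequality in (b) by $\|x\|$ gives (c).

Suppose that (a) fails at $x^0$. Every closed convex weak neighbourhood of $x^0$ then meets $D$ in an unbounded convex set. Hence, for each $k$, the point $x^0$ is in the weak closure of $\Sigma_k=\{x\in D:\|x-x^0\|=k\}$, and so it is the weak limit of a sequence in $\Sigma_k$. These sequences lie in one closed separable subspace, whose unit ball is weakly metrizable. A diagonal choice gives $u^k\in\Sigma_k$ with $(u^k-x^0)/k\rightharpoonup0$, so (c) fails. □

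Bounded sets, finite-dimensional sets and the cones $\{(t,u):\|u\|\le t\}$ satisfy (b). In infinite dimensions, a nonempty set given by finitely many continuous affine inequalities never does.

## 3. The barrier method on weakly locally compact sets

For continuous variational inequalities in $\mathbb R^n$, stability results of the following kind are usually obtained by degree theory; see [9]. We use a penalty that is switched off near the solution set.

**Theorem 3.1.** *Let $D$ be weakly locally compact, and let (B) and (S) hold. There is a bounded set $Q$, depending only on $D$, $\mu$ and $r$, such that for every scheme:*

(i) *$EP_l$ has a solution in $Q$ for all large $l$;*

(ii) *every bounded sequence of solutions $x^l$ of $EP_l$ eventually lies in $Q$, and its weak limit points solve (1.1).*

*Proof.* The sets $K_t=D\cap\ell_t(\mu)$ are convex and weakly compact. Take $p$ from Lemma 2.2, choose $c>0$ with $p<c$ on $K_r$, and let $Q=\{x\in D:p(x)<c\}$.

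*Step 1.* Put
$$S_t=\{x\in D:\phi(x,y)\ge0\ \ \forall y\in K_t\}.$$
By (S), $K_t\cap S_t\subseteq K_r$ for every $t$, and the solution set $\bigcap_tS_t$ lies in $K_r$. The weakly compact sets $S_t\cap\{p=c\}$ therefore decrease to the empty set. We can thus fix $t$ such that
$$S_t\cap\{p=c\}=\emptyset,\qquad K_t\cap D^0\ne\emptyset.\tag{3.1}$$
Choose $c'>c$ so large that the bounded set $C=\{x\in D:p(x)\le c'\}$ contains $K_t$.

*Step 2.* Let $d(x)=\operatorname{dist}(x,K_t)$ and $\chi(x)=(p(x)-c)_+$. Both are nonnegative, $\chi$ is weakly continuous, and $d$ is convex and continuous. Hence $\chi d$ is weakly lower semicontinuous, and
$$\Phi_l(x,y)=\phi(x,y)+l\chi(x)\bigl(d(y)-d(x)\bigr)$$
satisfies (B) on $C$. Lemma 2.1(ii) gives $x^l\in C\cap D^0$ with
$$\Phi_l(x^l,y)+P_l(y)-P_l(x^l)\ge0\quad\forall y\in C\cap D^0.\tag{3.2}$$
In particular,
$$0\le l\chi(x^l)d(x^l)\le\phi(x^l,y)+P_l(y)\quad\forall y\in K_t\cap D^0.$$

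Let $\bar x$ be a weak limit point of $(x^l)$. Along the corresponding subsequence, the right-hand side has upper limit at most $\phi(\bar x,y)$. Thus $\chi(\bar x)d(\bar x)=0$, and $\bar x\in S_t$ by Lemma 2.1(i). If $d(\bar x)=0$, then $\bar x\in K_t\cap S_t\subseteq K_r$, so $p(\bar x)<c$. If $\chi(\bar x)=0$, then $p(\bar x)<c$ by (3.1).

*Step 3.* Since $p$ is weakly continuous, it follows that $p(x^l)<c$ for all large $l$. For these $l$ we have $\Phi_l(x^l,\cdot)=\phi(x^l,\cdot)$. Given $y\in D^0$, the point $x^l+\theta(y-x^l)$ lies in $C\cap D^0$ for small $\theta>0$. Inserting it in (3.2) and using convexity gives (2.1). This proves (i).

For (ii), the weak limit points solve (1.1) by Lemma 2.1(iii). They therefore lie in $K_r$, and so $p(x^l)<c$ eventually. □

Boundedness cannot be dropped from (ii). For $V=\mathbb R$, $W=[0,\infty)$, $\phi(x,y)=e^{-x}(y-x)$ and $B(x)=1/x$, condition (S) holds with $\mu(x)=|x|$. The penalized equation $x^2e^{-x}=\tau$ has one root tending to $0$ and another tending to infinity.

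## 4. A problem on which every barrier fails

We now turn to the main result. An operator is *completely continuous* if it maps weakly convergent sequences to norm convergent ones.

**Theorem 4.1.** *Suppose that $D$ is not weakly locally compact, and let $\bar x\in D\cap\Gamma$. There is an equivalent norm $\|\cdot\|'$ on $E$ with the following property. For every scheme $(P_l)$ there is $\phi:E\times E\to\mathbb R$ such that:*

(i) *(B) holds, (S) holds with $\mu(x)=\|x-\bar x\|'$ and $r=0$, and $\bar x$ is the unique solution of (1.1);*

(ii) *every classical scheme fails on $\phi$;*

(iii) *the scheme $(P_l)$ fails on $\phi$.*

*If $E$ is separable, one can take $\phi(x,y)=\langle F(x),y-x\rangle$ with $F:E\to E^*$ completely continuous.*

The norm is chosen before the scheme. Hence (iii) covers $P_l=\tau_lB+\varepsilon_l\mu$, with the same $\mu$ as in (S) and any prescribed relation between $\tau_l$ and $\varepsilon_l$.

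*Proof.* Translate so that $\bar x=0$, and fix $y^0\in D^0$. The proof has five steps.

*Step 1: a sequence that is large in norm and small in a weaker sense.* By Lemma 2.2 there are $u^k\in D$ with $\|u^k\|\to\infty$ and $e^k=u^k/\|u^k\|\rightharpoonup0$. Let $E_0$ be a closed separable subspace containing $y^0$ and all $u^k$, with $E_0=E$ if $E$ is separable. Put $q(x)=\operatorname{dist}(x,E_0)$.

Choose $h_1,h_2,\dots$ in the unit ball of $E^*$ that separate the points of $E_0$. Since $0\in\Gamma$, we may require $h_1>0$ on $\operatorname{int}W$. Define
$$T:E\to\ell^2,\quad Tx=(2^{-i}\langle h_i,x\rangle)_{i\ge1},\qquad s(x)=\|Tx\|.$$
The operator $T$ is compact and injective on $E_0$. The function $s(\cdot)$ is weakly sequentially continuous and positive on $D^0$.

As $Te^k\to0$, we may assume that $\|u^k\|\ge k$ and $k\|Te^k\|<2^{-k-1}$. Then $v^k=ke^k\in D$. By the uniform boundedness principle, some $f\in E^*$ is unbounded above on $(v^k)$. After passing to a subsequence and relabelling, $(e^k)$ is basic and
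$$v^k=\rho_ke^k\in D,\quad\rho_k\ge k,\quad\|Tv^k\|<2^{-k-1},\quad0<\langle f,v^k\rangle\to\infty.\tag{4.1}$$
These properties survive further passage to subsequences.

Extend the coefficient functionals of $(e^k)$ to a bounded sequence $f_k\in E^*$. A subsequence converges weakly to a functional that vanishes on every $e^j$. Subtracting this functional and relabelling, we obtain
$$\langle f_k,e^j\rangle=\delta_{kj},\qquad f_k\rightharpoonup0.$$
Finally, put $y^j=(y^0+v^j)/2$ for $j\ge1$, and $M=(\|Ty^0\|+1)/2$. Then
$$y^j\in D^0\cap E_0,\qquad\|Ty^j\|\le M,\qquad\langle f,y^j\rangle\to\infty.\tag{4.2}$$

*Step 2: the norm.* Let $g_k=f_{k-1}+f_k+f_{k+1}$, where $f_0=0$. Define the equivalent norm
$$\mu(x)=\|x\|'=|\langle f,x\rangle|+\max\Bigl\{\|x\|,\ \sup_k|\langle g_k,x\rangle|\Bigr\}.$$
Define continuous curves $v:(0,\infty)\to D\cap E_0$ and $g:(0,\infty)\to E^*$ by
$$v(2^{-k})=v^k,\qquad g(2^{-k})=f+g_k\qquad(k\ge1),$$
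extended affinely between consecutive nodes and as constants for $s\ge1/2$. The curve $g$ is bounded, and $g(s)\rightharpoonup f$ as $s\downarrow0$. With $L(s)=\mu(v(s))$ we have
$$\|Tv(s)\|<s,\qquad\langle g(s),x\rangle\le\mu(x)\ \ \forall x\in E,\qquad\langle g(s),v(s)\rangle=L(s).\tag{4.3}$$

The first two relations follow from (4.1) and the definition of $\mu$. For the third, let $s\in[2^{-k-1},2^{-k}]$ and write $v(s)=ae^k+be^{k+1}$ with $a,b\ge0$. Then $\|v(s)\|\le a+b$. Also $0\le\langle g_j,v(s)\rangle\le a+b$ for all $j$, and the value $a+b$ is attained for both $j=k$ and $j=k+1$. So both sides of the third relation equal $\langle f,v(s)\rangle+a+b$. Since $a+b\ge k$, we also get $L\ge1$ and $L(s)\to\infty$ as $s\downarrow0$.

*Step 3: the bifunction.* Let $w:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $w(0)=0$ and $w(s)\ge s$. It will be specified in Step 5. If $s=s(x)>0$, put
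$$\lambda(x)=\Bigl(1-\frac{\langle g(s),x\rangle}{L(s)}\Bigr)_+,\qquad F(x)=T^*Tx-w(s)\lambda(x)g(s).$$
If $s(x)=0$, put $F(x)=0$. Set
$$\phi(x,y)=\langle F(x),y-x\rangle+q(y)-q(x).$$

Let $x^n\rightharpoonup x$, so that $Tx^n\to Tx$. If $s(x)>0$, then $g(s(x^n))\to g(s(x))$ in norm, and hence $F(x^n)\to F(x)$. If $s(x)=0$, the same conclusion holds because $w(s(x^n))\to0$ while the factors $\lambda$ and $g$ stay bounded. Thus $F$ is completely continuous. Since $q$ is convex and continuous, (B) follows. In the separable case $q=0$.

The origin solves (1.1), because $\phi(0,y)=q(y)\ge0$. Now let $x\in D\setminus\{0\}$. If $s(x)=0$, then $x\notin E_0$ and $\phi(x,0)=-q(x)<0$, so (1.2) holds with $z=0$. If $s=s(x)>0$, take
$$z=\min\{1,\mu(x)/L(s)\}\,v(s)\in D\cap E_0.$$
By (4.3), $\|Tz\|<s$ and
$$\langle g(s),z\rangle=\mu(z)=\min\{L(s),\mu(x)\}.$$
When $\lambda(x)>0$, we have $\langle g(s),x\rangle\le\min\{L(s),\mu(x)\}$. So in every case $\lambda(x)\langle g(s),z-x\rangle\ge0$, and
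$$\phi(x,z)\le\langle Tx,Tz-Tx\rangle\le s\|Tz\|-s^2<0.$$
This proves (i).

*Step 4: an interior test point.* We claim that for each $R>0$ there are $j$ and $\sigma>0$ such that
$$\phi(x,y^j)\le-w(s(x))\quad\text{whenever }\mu(x)\le R\text{ and }0<s(x)<\sigma.\tag{4.4}$$
By (4.2), choose $j$ with $\langle f,y^j\rangle>R+2(M+1)$. For small $s$ we have $\langle g(s),y^j\rangle\ge R+2(M+1)$ and $L(s)\ge2R$. If $\mu(x)\le R$ and $s(x)=s$, then (4.3) gives $\lambda(x)\ge1/2$ and $\langle g(s),y^j-x\rangle\ge2(M+1)$. Therefore
$$\phi(x,y^j)\le Ms-(M+1)w(s)\le-w(s),$$
as claimed.

Suppose that a scheme $(P'_l)$ does not fail. Along a subsequence it has solutions $x^l$ with $\mu(x^l)\le R$ for some $R$. By Lemma 2.1(iii) and (i), $x^l\rightharpoonup0$. Thus $0<s(x^l)\to0$. Combining (2.1) and (4.4), we find a fixed $j$ with
$$w(s(x^l))+P'_l(x^l)\le P'_l(y^j)\tag{4.5}$$
for all large $l$ in the subsequence.

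If $P'_l=\tau_lB$, this gives $B(x^l)\le B(y^j)$. The level set is weakly closed, so $0\in\operatorname{int}W$, contrary to $0\in\Gamma$. This proves (ii) for every admissible $w$.

*Step 5: the choice of $w$.* For the given scheme $(P_l)$, put
$$\eta_l=\frac1l+\Bigl(\sum_{j\ge1}2^{-j}\min\{1,P_l(y^j)\}\Bigr)^{1/2}.$$
Then $\eta_l\to0$, and for each $j$ we have $P_l(y^j)<\eta_l$ for all large $l$.

The set $Z_l=\{x\in D^0:\|x\|\le l,\ P_l(x)\le1\}$ is weakly compact. So there is $s_l>0$ with $s(x)\ge s_l$ on $Z_l$. Define
$$w(s)=s+\sup_l\eta_l\min\{1,s/s_l\}.$$
Since $\eta_l\to0$, the supremum is a uniform limit of finite maxima. Hence $w$ is continuous and admissible in Step 3.

If $(P_l)$ did not fail, (4.5) would hold with $P'_l=P_l$. It would give $x^l\in Z_l$ for large $l$ in the subsequence, and then
$$\eta_l\le w(s(x^l))\le P_l(y^j)<\eta_l.$$
This contradiction proves (iii). □

Theorems 3.1 and 4.1 together give the announced characterization.

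**Corollary 4.2.** *If $D\cap\Gamma\ne\emptyset$, the following are equivalent:*

(a) *$D$ is weakly locally compact;*

(b) *every scheme succeeds on every $\phi$ satisfying (B) and (S);*

(c) *some scheme succeeds on every such $\phi$;*

(d) *for every such $\phi$, some classical scheme does not fail.*

The change of norm is needed in our proof only to handle arbitrary barriers. Fix $y^0\in D^0$ and let $D_*=(y^0+D)/2$. If $W$ is described by convex inequalities $c_i\le0$ with $c_i(y^0)<0$, then $c_i\le c_i(y^0)/2$ on $D_*$. So the inverse and logarithmic barriers of [4, Example 3.1(i)] are bounded on $D_*$.

**Theorem 4.3.** *Let $D$ and $\bar x$ be as in Theorem 4.1, and let the scheme $(P_l)$ tend to zero uniformly on bounded subsets of $D_*$. Then there is $\phi$ such that:*

(i) *(B) holds, (S) holds with $\mu(x)=\|x-\bar x\|$ and $r=0$, and $\bar x$ is the unique solution of (1.1);*

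(ii) *every classical scheme whose barrier is bounded on bounded subsets of $D_*$ fails on $\phi$;*

(iii) *the scheme $(P_l)$ fails on $\phi$.*

*Proof.* Keep $T,q,v,M$ from the preceding proof, and let $w$ be admissible. With $s=s(x)$, put
$$\phi(x,y)=\langle Tx,Ty-Tx\rangle+w(s)\bigl(\|y-v(s)\|-\|x-v(s)\|\bigr)+q(y)-q(x),$$
where the middle term is zero if $s=0$. This term is weakly upper semicontinuous in $x$ where $s>0$, and its absolute value is at most $w(s)\|y-x\|$. Hence (B) holds.

For $s>0$, take $z=\min\{1,\|x\|/\|v(s)\|\}v(s)$. Then $\|z\|\le\|x\|$, $\|Tz\|<s$, and
$$\|z-v(s)\|=(\|v(s)\|-\|x\|)_+\le\|x-v(s)\|.$$
So $\phi(x,z)<0$. The case $s=0$ is unchanged, and (i) follows.

Given $R$, choose an integer $j\ge R+\|y^0\|/2+M+1$. For small $s$ we have $\|v(s)\|\ge2j$. The point $y=y^0/2+jv(s)/\|v(s)\|$ then lies in $E_0$ and in the bounded set
$$Y_j=\{(y^0+u)/2:u\in D,\ \|u\|\le2j\}\subseteq D_*,$$
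and $\|Ty\|\le M$. If $\|x\|\le R$ and $s(x)=s$, then
$$\|y-v(s)\|-\|x-v(s)\|\le\|y^0\|/2-j+R\le-(M+1).$$
Thus $\phi(x,y)\le-w(s)$, which replaces (4.4). The rest of Steps 4 and 5 applies with each value of a barrier at $y^j$ replaced by its supremum over $Y_j$. □

On a half-space of a Hilbert space, there is a linear example in which the penalized solutions can be computed. It uses a shift, as do the classical fixed-point-free maps of the Hilbert ball going back to Kakutani.

**Proposition 4.4.** *Let $V=E=\ell^2$, with coordinates $x_0,x_1,\dots$, and let $W=\{x:x_0\ge0\}$. Let $\psi$ be a barrier for $[0,\infty)$, let $\tau_l,\varepsilon_l\in(0,1)$ tend to zero, and put*
$$P_l(x)=\tau_l\psi(x_0)+\tfrac12\varepsilon_l\|x\|^2.$$
*For any numbers $R_l$ there is a compact linear operator $A$, with $\|A\|\le1$, such that for $\phi(x,y)=\langle Ax,y-x\rangle$:*

(i) *(B) holds, (S) holds with $\mu=\frac12\|\cdot\|^2$ and $r=0$, and $0$ is the unique solution of (1.1);*

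(ii) *each $EP_l$ has exactly one solution $x^l$, and $\|x^l\|\ge R_l$.*

*Proof.* Let $Ax=(0,a_0x_0,a_1x_1,\dots)$ with $0<a_n\le1$ and $a_n\to0$. Compactness gives (B), and $0$ is a solution. For $x\in D\setminus\{0\}$, the point $z=-\|x\|Ax/\|Ax\|$ lies in $D$, has the same norm as $x$, and satisfies
$$\phi(x,z)=-\|x\|\|Ax\|-\langle Ax,x\rangle\le0.$$
Equality would mean $Ax=-cx$ with $c>0$, which forces $x=0$ coordinate by coordinate. This proves (i).

A point $x$ solves $EP_l$ exactly when it minimizes $y\mapsto\langle Ax,y\rangle+P_l(y)$. Let $t_l>0$ be the unique minimizer of $\tau_l\psi(t)+\varepsilon_lt^2/2$. The condition becomes
$$x_0=t_l,\qquad x_{n+1}=-a_nx_n/\varepsilon_l.$$
Since $a_n\to0$, this defines exactly one element $x^l$ of $\ell^2$.

The numbers $t_l$ do not depend on $A$. Choose strictly increasing positive integers $n_l$ with $t_l\varepsilon_l^{-n_l/2}\ge R_l$, and set $a_n=\max\{\sqrt{\varepsilon_l}:n_l>n\}$. Then $a_n\to0$, and $a_n\ge\sqrt{\varepsilon_l}$ for $n<n_l$. Hence $|x^l_{n_l}|\ge R_l$. □

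If the barrier term is removed and the constraint is kept, the same recursion starts from $x_0=0$. Tikhonov regularization alone therefore returns the exact solution for every $\varepsilon_l$, and the divergence is caused by the barrier.

## 5. Comparison with other coercivity conditions

The conditions of [4] require a number $r$ with one of the following properties.

**(C1)** Every $x\in D\setminus\ell_r(\mu)$ admits $z\in D$ with $\phi(x,z)\le0$ and $\mu(z)\le\mu(x)$, at least one inequality being strict.

**(C2)** Every $x\in D^0\setminus\ell_r(\mu)$ admits $z\in D^0$ with $\phi(x,z)\le0$, $B(z)\le B(x)$ and $\mu(z)\le\mu(x)$, at least one of the first two being strict.

Condition **(C3)** is (C1) with $D^0$ and $B+\mu$ in place of $D$ and $\mu$. Condition **(C4)** is (C2) with the strict inequality allowed to be any of the three.

In [4], $\mu$ is only assumed *weakly coercive*: some set $D\cap\ell_\gamma(\mu)$ is nonempty and bounded. The proofs use the assertion that all the sets $D\cap\ell_t(\mu)$ are then bounded. This assertion, too, depends on weak local compactness. Below, $d_W$ denotes the distance to $\Gamma$, which is concave on $W$.

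**Proposition 5.1.** (i) *If $D$ is weakly locally compact, every lower semicontinuous, convex, weakly coercive $\mu$ is coercive on $D$.*

(ii) *If $D$ is not weakly locally compact and $D\cap\Gamma\ne\emptyset$, there are a nonnegative, continuous, convex, weakly coercive $\mu$, a barrier $B$, and a bifunction satisfying (B) and all of (C1)–(C4), for which (1.1) has no solution.*

*Proof.* (i) Let $x^0$ belong to the bounded set $D\cap\ell_\gamma(\mu)$. Suppose that $u^k\in D\cap\ell_t(\mu)$ and $\|u^k\|\to\infty$. By Lemma 2.2 we may assume that $u^k/\|u^k\|\rightharpoonup e\ne0$. For each $\theta>0$, the points $x^0+\theta(u^k-x^0)/\|u^k\|$ eventually lie in $D$, and they converge weakly to $x^0+\theta e$. Convexity and lower semicontinuity give $x^0+\theta e\in D\cap\ell_\gamma(\mu)$. This contradicts boundedness.

(ii) Use the translation and the notation of Step 1 in Theorem 4.1, and put
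$$\mu(x)=\|Tx\|+q(x),\qquad B(x)=\Bigl(\ln\frac{d_W(y^0)}{2d_W(x)}\Bigr)_+,\qquad\phi(x,y)=\langle f,x-y\rangle.$$
Then $\ell_0(\mu)=\{0\}$, so $\mu$ is weakly coercive. By (4.2) and concavity of $d_W$, we have $\mu(y^j)\le M$, $B(y^j)=0$, and $\phi(x,y^j)\to-\infty$ for every $x$. All four conditions therefore hold with $r=M$ and $z=y^j$ for large $j$, and no $x$ solves (1.1). □

Thus Theorems 2.2, 3.3, 4.1 and 4.2 of [4], read literally, are false on every set as in (ii). Their proofs apply once $\mu$ is assumed coercive on $D$. The examples of Section 4 do not exploit this gap, since $\mu$ is coercive there.

Next, (S) cannot be weakened to (C1) in Theorem 3.1, even in the plane. Take $V=\mathbb R^2$, $W=\{x:x_1\ge0\}$ and $\phi(x,y)=x_1(y_2-x_2)$. Condition (C1) holds with the Euclidean norm and $r=0$: use $z=0$ if $x_1=0$, and $z=(0,-\|x\|)$ otherwise. Suppose that a classical scheme had solutions with $\|x^l\|\le R$ for infinitely many $l$. Testing (2.1) with $y=(1,-R)$ would give $B(x^l)\le B(y)$. A limit point would then be a solution of (1.1) with $x_1>0$, and there is none.

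Finally, a uniform decrease of $\mu$ rules out the behaviour in Theorem 4.1(ii), whatever the set $D$. Let $\Gamma\neq\emptyset$, let (B) hold, and let $\mu\ge0$ be lower semicontinuous, convex and coercive on $D$. Suppose that, for some $r$ and $\delta>0$, every $x\in D^0\setminus\ell_r(\mu)$ admits $z\in D$ with
$$\phi(x,z)\le0,\qquad\mu(z)\le\mu(x)-\delta.\tag{5.1}$$
Take $B=\frac\delta2(-\ln d_W)_++\mu$ and $z'=(x+z)/2\in D^0$. Then $\phi(x,z')\le0$, $\mu(z')\le\mu(x)-\delta/2$ and $d_W(z')\ge d_W(x)/2$. Hence
$$B(z')\le B(x)+\tfrac\delta2(\ln2-1)<B(x).$$
So (C2) holds. By [4, Theorem 3.3] with $\mu$ coercive, the penalized problem for $\tau B$ has a solution in $\ell_r(\mu)$ for every $\tau>0$.

Condition (5.1) holds with $\mu=\|\cdot\|$ whenever points $z$ with $\phi(x,z)\le0$ can be taken from one bounded set. This includes every solvable problem that is pseudomonotone, in the sense that $\phi(x,y)\ge0$ implies $\phi(y,x)\le0$: take $z$ to be a solution. The bifunction of Theorem 4.1 therefore cannot be chosen pseudomonotone, and the inequality $\mu(z)\le\mu(x)$ that it satisfies cannot be strengthened by any fixed margin.
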